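# Repairing Temporal Graphs by Deleting Matches: Dichotomies for Three Classes of Typed TGFDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph functional dependencies (TGFDs) require two matches of a graph pattern to obey a dependency $X\to Y$ whenever their time gap lies in a given interval. This paper studies the data complexity of resolving all violations by deleting a minimum-weight set of matches. We consider *typed* TGFDs over a common pattern: there are no constants, and each literal compares the same attribute of the same pattern node. (1) We prove a decidable PTIME/NP-hard dichotomy for all such sets whose intervals start at 0 or 1. This covers every combination of static dependencies and sliding windows of different lengths. (2) For arbitrary intervals, we prove a PTIME/APX-complete dichotomy when no premise is contained in all the others, and a PTIME/NP-hard dichotomy when the rules share one interval. (3) We give an approximation scheme whenever the premises form a chain. The tractability boundary depends on the numerical values of the intervals. Some sets are NP-hard and yet admit an approximation scheme, which cannot happen for static dependencies unless P = NP.

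**Index Terms.** temporal graph functional dependencies, optimal repairs, complexity dichotomy

## I. Introduction

Data dependencies are used first to find errors and then to remove them. Alipourlangouri, Mansfield, Chiang and Wu [1] introduced TGFDs to find errors in evolving graphs. They gave detection algorithms and left cleaning as future work. A violation involves two matches and does not say which one is wrong. A basic cleaning task is therefore to find a cheapest set of matches that accounts for all violations.

For static functional dependencies (FDs), this task is understood. Livshits, Kimelfeld and Roy [2] proved that every FD set makes it either polynomial or APX-complete. In particular, it is polynomial when the premises form a chain under inclusion. Time changes this picture, as the next example shows.

**Example 1:** Consider a pattern that records a patient, a drug, a route of administration and a dose, with two rules.

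- Records at most $a$ days apart satisfy patient → drug.
- Records at most $b$ days apart satisfy patient, drug, route → dose.

The premises form a chain. We show that an optimal repair is computable in polynomial time if $b\le 2a+1$, and is NP-hard to compute if $b\ge 2a+2$. With $a=7$, a dose window of 15 days is tractable and one of 16 days is not. The hard cases admit a polynomial-time approximation scheme (PTAS). □

The example raises three questions. (1) Which sets of temporal rules can be repaired optimally? (2) How does the answer depend on their intervals? (3) When can the hard cases be approximated?

**Contributions.** We address these questions for match deletion under a fixed set of typed TGFDs over one pattern.

(1) We classify all sets whose intervals have lower bound 0 or 1 (Section V). The algorithm rests on a structure theorem: on the tractable side, every consistent set is covered by mutually independent regions from a polynomial-size family, with boundedly many regions active at a time.

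(2) For arbitrary intervals, we classify all sets in which no premise is contained in all the others (Section IV). We also classify the sets with a common premise or a common interval (Section VI).

(3) We give a PTAS for chains of premises with arbitrary intervals (Section VI).

(4) We apply the classification to the two medication rules in the case study of [1]. Imposed on one pattern, they are NP-hard to repair. They become tractable when their lower bounds are changed from 1 to 0 (Section VII).

The classification does not cover every set of typed TGFDs. Section II states the remaining case.

## II. Repairs for TGFDs

### A. The Repair Problem

**Temporal graphs and TGFDs.** We follow [1]. A temporal graph is a sequence $G_1,\dots,G_T$ of labeled, attributed snapshots on a fixed node set. A *match* of a connected pattern $Q$ at time $t$ is an embedding of $Q$ into $G_t$.

A TGFD is a triple $(Q,\Delta,X\to Y)$. Here $\Delta$ is a finite interval of nonnegative integers, written as a pair of inclusive bounds. Two matches at times $t,t'$ *violate* the TGFD if $|t-t'|\in\Delta$ and they satisfy the literals $X$ but not the literals $Y$. We call $|t-t'|$ their *gap* and $X$ the *premise*.

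A TGFD is *typed* if each literal states that the two matches have the same value on a term $u.A$, where $u$ is a node of $Q$. Throughout, $\Sigma$ is a fixed finite set of typed TGFDs over one pattern. We call its terms *attributes*, denote their set by $U$, and view $X$ and $Y$ as subsets of $U$. Trivial rules, those with $Y\subseteq X$, are always discarded. We write $q$ for the largest upper bound in $\Sigma$.

**Repairs.** The problem $\mathrm{Repair}(\Sigma)$ takes a temporal graph with nonnegative rational weights on its matches. It asks for a minimum-weight set of matches that meets every violation. For a pattern with one node or one edge, this discards node or edge observations. For larger patterns it marks matches as erroneous, without editing the graph. We use data complexity, so exponents may depend on $\Sigma$, including $q$.

Call $\Sigma$ *rooted* if one premise is contained in all the others, and properly in at least one.

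**Theorem 1:** *Let $\Sigma$ be a set of typed TGFDs over one pattern. Suppose that*

*(a) every lower bound is 0 or 1, or*

*(b) $\Sigma$ is not rooted, or*

*(c) all rules have the same interval.*

*Then $\mathrm{Repair}(\Sigma)$ is in PTIME or is NP-hard, according to a decidable criterion on $\Sigma$. Under (b), the hard cases are APX-complete.*

The sets left open are rooted, use different intervals, and have some lower bound of at least 2.

### B. Facts and Agree Sets

**Facts.** A match yields a *fact*, which consists of a time, a tuple over $U$ and a weight. An *instance* is a finite multiset of facts. Since $Q$ is fixed, the instance is computable from the graph in polynomial time.

Conversely, an instance with polynomially bounded times is realized by one disjoint copy of $Q$ per fact. The copy carries its labels and edges only at the time of that fact, and any unintended match gets weight 0. We therefore work with instances.

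**Good and bad sets.** The *agree set* $\mathrm{ag}(u,v)$ consists of the attributes on which $u$ and $v$ are both defined and equal. A set $Z\subseteq U$ is *bad at gap $d$* if some rule has $d\in\Delta$, $X\subseteq Z$ and $Y\not\subseteq Z$. Otherwise it is *good at $d$*. We repeatedly use the following immediate property:

> At each gap, $U$ is good and the good sets are closed under intersection.

Two facts *conflict* if their agree set is bad at their gap. A set of facts without conflicts is *consistent*. Thus $\mathrm{Repair}(\Sigma)$ is weighted vertex cover in the conflict graph, and it belongs to APX [3]. Solving it exactly amounts to finding a maximum-weight consistent set.

**Removing an attribute.** Let $\Sigma-A$ be obtained by deleting $A$ from $U$ and from all rules. Its instances are the instances of $\Sigma$ in which $A$ is constant, so hardness transfers from $\Sigma-A$ to $\Sigma$. If $A$ occurs in every premise, the two problems are equivalent, because facts with different $A$-values never conflict.

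**The static part.** Let $\Sigma_0$ consist of the FDs whose intervals contain 0. It governs instances that lie at a single time. We use the static dichotomy of [2] in the following form. There is a polynomial-time test, OSRSucceeds, on FD sets. If a set *passes* it, optimal deletion repairs are computable in polynomial time, even with weights and duplicates. Otherwise the problem is APX-complete, even with unit weights.

**Remarks.** Our reductions use polynomially bounded integer weights, which duplicates can simulate. If $Q$ has no wildcard and no nontrivial automorphism, no unintended matches arise. The lower bounds then hold with unit weights.

## III. Foundations

We next develop one algorithmic tool and three reductions.

### A. Profiles and Regions

Let $I$ be a consistent set. Let $S$ be the set of its times, and $I_t$ its facts at time $t$. For $t\in S$, define:

- $K_t$, the set of attributes that are constant on $I_t$;
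- $\pi_t$, the partial tuple of these constant values;
- $R_t$, the set of input facts $v$ at time $t$ that extend $\pi_t$ and have $\mathrm{ag}(v,\pi_s)$ good at $|t-s|$ for all $s\in S\setminus\{t\}$.

Put $R_t=\emptyset$ for $t\notin S$. For any fact $g$ at a time $\tau$, we have $\mathrm{ag}(g,\pi_t)=\bigcap_{u\in I_t}\mathrm{ag}(g,u)$. Hence

$$g\text{ has no conflict with }I_t\ \Longrightarrow\ \mathrm{ag}(g,\pi_t)\text{ is good at }|\tau-t|.\tag{1}$$

In particular, $K_t$ is good at 0 and $I_t\subseteq R_t$.

The set $R_t$ depends only on the $\pi_s$ with $|s-t|\le q$, and each $\pi_s$ is a restriction of an input tuple. So there are polynomially many candidates for $R_t$, which can be listed without knowing $I$.

Two sets of facts are *separated* if they are disjoint and have no conflict between them. The *span* of a set is the smallest time interval containing it.

**Lemma 1:** *Suppose that we can compute in polynomial time a family of sets of facts, called regions, together with a maximum-weight consistent subset of each. Suppose that every consistent set is covered by pairwise separated regions, at most $c$ of whose spans meet any $q+1$ consecutive times, for a constant $c$. Then $\mathrm{Repair}(\Sigma)$ is in PTIME.*

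**Proof:** We find the best such collection of regions by dynamic programming over time. The state at time $t$ is the set of chosen regions whose spans meet $[t-q,t]$. There are polynomially many states. Two regions that intersect or conflict occur together in a state, so separation can be checked within states. Each region contributes its optimum when its span begins.

The union of the chosen optima is consistent. Covering an optimal consistent set shows that this union is optimal. □

### B. Three Reductions

An *odd-path subdivision* of a graph $H$ replaces every edge by a path with an odd number of edges.

**Lemma 2:** *If, for every graph $H$, some odd-path subdivision of $H$ can be built in polynomial time as a conflict graph, then $\mathrm{Repair}(\Sigma)$ is NP-hard. If this can be done for all cubic $H$ with bounded path lengths, it is APX-hard.*

**Proof:** Replacing an edge by a path of length $2k+1$ raises the vertex cover number by exactly $k$, and any cover converts back with a saving of at least $k$ [4]. Vertex cover is APX-hard on cubic graphs [5]. There the optimum is at least $|E(H)|/3$, so bounded lengths give an L-reduction. □

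A *switching instance* consists of *wires* that share a sequence of positions. Certain pairwise nonconsecutive positions are *switches*. Each wire has two facts at a switch, its *twins* 0 and 1, and one fact at every other position. Switch $j$ also has two *control* facts $g_j^0,g_j^1$. The following pairs conflict:

- facts at consecutive positions of one wire;
- $g_j^0$ and $g_j^1$;
- $g_j^c$ and twin $1-c$ of switch $j$, in every wire.

A twin 0 and a twin 1 of the same switch may also conflict, in the same wire or in different wires. There are no other conflicts.

**Lemma 3:** *If switching instances with any numbers of wires and switches can be built in polynomial time, then $\mathrm{Repair}(\Sigma)$ is NP-hard.*

**Proof:** We reduce from Max-Cut [6], with one switch per vertex. Give wire facts weight 1, and give each control more weight than all wire facts together. An optimal consistent set takes one control $g_j^{c_j}$ per switch, which leaves only the twins $c_j$ available.

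For an edge $jj'$, use two wires. Restrict them to the positions from switch $j$ to switch $j'$, and keep only one twin at each end. Let $k$ be the number of interior positions. If $x\in\{0,1,2\}$ end facts are available, the wire is a path that contributes $\lceil (k+x)/2\rceil$.

For even $k$, give the two wires the end twins $(0,0)$ and $(1,1)$. For odd $k$, give them $(0,1)$ and $(1,0)$. In both cases they contribute $k+2$ in total if $c_j\ne c_{j'}$, and $k+1$ otherwise. □

**Lemma 4:** *Let $E\subseteq M\subseteq L$, with $M$ good at every gap. Suppose that $L$ has largest bad gap $f\ge2$ and is bad at $f-1$, and that $E$ has largest bad gap $a$. Suppose that there are integers $x_0<\dots<x_m$ with $x_0<-a$ and $x_m>a$ such that, for all applicable $i$,*

- *$E$ is good at $|x_i|$,*
- *$L$ is bad at $x_{i+1}-x_i$, and*
- *$x_{i+2}-x_i>f$.*

*Then $\mathrm{Repair}(\Sigma)$ is NP-hard.*

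**Proof:** Fix an $M$-tuple $\mu$ and a large constant $\Lambda$. Vertex $j$ of $H$ becomes a fact at time $j\Lambda$ that agrees with $\mu$ on $E$ and has fresh values elsewhere.

An edge $jj'$, with $j<j'$, becomes a sequence of facts extending $\mu$. They share values private to this edge on $L\setminus M$, and are fresh elsewhere. Facts of different edges have agree set $M$, so they never conflict.

The sequence starts at time $j\Lambda+a$ and ends at time $j'\Lambda-a$. For $j<h<j'$, it passes vertex $h$ through the times $h\Lambda+x_0,\dots,h\Lambda+x_m$.

Fill each remaining stretch, of length $\ell$ say, with steps $f$ and $f-1$. We may use either $\lceil\ell/f\rceil$ or $\lceil\ell/f\rceil+1$ steps, and fewer than $2f$ of them are short. For large $\Lambda$, we can make the short steps nonconsecutive and neither first nor last.

Any two consecutive steps now sum to more than $f$. So the sequence is an induced path that meets vertex facts only at its ends, and we can choose its parity. Apply Lemma 2. □

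## IV. Rules without a Least Premise

In this section the intervals are arbitrary. Let $D$ be the set of positive gaps that lie in some interval of $\Sigma$.

**Theorem 2:** *Suppose that $\Sigma\ne\emptyset$, no premise is empty, and no attribute lies in every premise. Then $\mathrm{Repair}(\Sigma)$ is in PTIME if the following conditions hold, and is APX-complete otherwise.*

- *(A1) $\Sigma_0$ passes the static test.*
- *(A2) For some $\nu$, every gap in $D$ is an odd multiple of $2^\nu$.*
- *(A3) For every $Z$ bad at 0, every $d\in D$ and every $Y\subseteq U$, the set $Y$ is bad at $d$ if and only if $Y\cap Z$ is.*

**Proof:** *Algorithm.* Let $u,v$ conflict at the same time, with agree set $Z$. Every fact $w$ satisfies $\mathrm{ag}(w,u)\cap Z=\mathrm{ag}(w,v)\cap Z$. By (A3), $u$ and $v$ have the same neighbors at all other times.

Contract each connected component of the conflict graph of a single time to one vertex. Give it the weight of its best consistent subset, which (A1) lets us compute. This preserves the maximum weight of a consistent set. By (A2), the parity of $\lfloor t/2^\nu\rfloor$ is a proper 2-coloring of the resulting graph. A minimum cut now solves the problem.

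*Hardness.* If (A1) fails, use [2]. So assume that (A2) or (A3) fails, and hence $D\ne\emptyset$.

Let $X_1,\dots,X_k$ be the minimal premises. Then $k\ge2$ and $\bigcap_i X_i=\emptyset$. Every proper subset of an $X_i$ is good at all gaps. Let $d_i$ be the largest gap at which $X_i$ is bad, and number the premises so that $d_k$ is largest.

A *step* $(Z,\delta)$, with $Z$ bad at $|\delta|$, appends a fact whose time is shifted by $\delta$. It copies the previous fact on $Z$ and is fresh elsewhere. Two facts joined by a sequence of steps agree only within the intersection of the sets used. They therefore do not conflict if

(i) the steps use two different sets $X_i$, or

(ii) the steps use some $X_i$ and the gap between the two facts exceeds $d_i$.

For a sign $\varepsilon$, define the *block* $B_\varepsilon=(X_1,\varepsilon d_1)\cdots(X_k,\varepsilon d_k)$. For $d\in D$, choose $Z$ bad at $d$ and put
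$$W_{\varepsilon d}=B_\varepsilon\,(Z,\varepsilon d)\,B_\varepsilon B_{-\varepsilon}B_{-\varepsilon}.$$
This walk has odd length and shifts time by $\varepsilon d$. In any concatenation of such walks, each subwalk of at least two steps satisfies (i) or (ii). The concatenation is thus an induced path.

*An odd walk with shift zero.* We construct such a walk $\Omega$. If (A2) fails, there are $d,d'\in D$ for which $(d+d')/h$ is odd, where $h=\gcd(d,d')$. Concatenate $d'/h$ copies of $W_d$ and $d/h$ copies of $W_{-d'}$.

If (A2) holds, let $Z,d,Y$ violate (A3), and note that $2d\notin D$. Take facts $u,v$ at time 0 with agree set $Z$. Let $w$, at time $-d$, copy $u$ on $Y$. Let $w'$, at time $d$, copy $v$ on $Y$. Their other values are fresh.

Exactly one of $Y$ and $Y\cap Z$ is bad at $d$. So the four facts induce a three-edge path $\Pi$ from $w$ to $w'$. Put
$$\Omega=B_+\,\Pi\,B_+B_-B_-\,W_{-d}W_{-d}.$$
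The facts of $\Pi$ share values with the rest only through the adjacent steps $X_k$ and $X_1$. Hence (i) and (ii) again exclude chords.

*The subdivision.* For each vertex of a cubic graph $H$, create a fact at time 0 with three arms. The first two arms are $B_+$ and $(X_k,d_k)B_+$. The third is $(X_k,-d_k)B_+$ if $d_k>0$. If $d_k=0$, it is $(Z,d)B_+$ for some $d\in D$ and $Z$ bad at $d$. By (i) and (ii), the arms form an induced tree.

For each edge of $H$, join an unused arm of one endpoint to an unused arm of the other. Use walks $W_{\pm d}$, an optional $\Omega$, and a final step $(X_1,d_1)$. All times lie in the additive group generated by $D$, so the walks $W_{\pm d}$ can produce the required shift. The optional $\Omega$ makes the total length odd. There are only nine pairs of arm types, so lengths are bounded.

Assign values by making only the identifications that the steps and the copies of $\Pi$ require. No value crosses a whole block, since $\bigcap_iX_i=\emptyset$. Each cycle contains at least six blocks, so two facts are joined by at most one path that contains no whole block. Closing cycles therefore creates no further conflict. Apply Lemma 2. □

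**Example 2:** The static set $\{A\to B,\ B\to C\}$ is APX-complete [2]. With intervals $(1,1)$ and $(3,3)$, it is in PTIME. With intervals $(1,1)$ and $(2,2)$, it is APX-complete again. □

## V. Repairs under Time Windows

In this section all lower bounds are 0 or 1. If no premise is empty, we remove common attributes and apply Theorem 2. So assume that some premise is empty.

### A. The Criterion

Let $r(Z)$ be the largest positive gap at which $Z$ is bad, or 0 if there is none. For $d\ge1$, the set $Z$ is bad at $d$ exactly when $d\le r(Z)$. Define:

- $\rho(Z)=\max\{r(L):L\supseteq Z\}$, so that $\rho(\emptyset)=q$;
- $M$, the least set that is good at every gap, which is nonempty by our assumption;
- $f=\rho(M)$.

**Definition 1:** Let $K$ be good at 0. A set $L$ is a *link of length $d\ge1$ over $K$* if $L$ is bad at $d$ and its *core* $L\cap K$ is good at $d$.

For $d>f$, a set $Z$ is *$d$-open* if it is good at 0 and at $d$, and $\rho(Z)\ge d$. A $d$-open set $Z$ is *sealed* if, whenever $Y\cap Z$ is a $d$-open proper subset of $Z$, the set $Y$ is good at 0 and at $d$. □

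Intuitively, a link is a conflict that can remain after the values on $K$ have been chosen at two times. Links let many independent conflict paths run through time. The problem is hard if one can repeatedly make a choice that affects these paths without cutting them. The following conditions exclude such choices.

- **(C1)** The core of every link is good at 0.
- **(C2)** If $Z$ is good at 0 and $r(Z)\ge1$, then $\rho(Z)\le r(Z)+1$.
- **(C3)** If some link over $K$ has length $d>f$, then every link over $K$ has length $d$ and no other length.
- **(C4)** Every $E\subsetneq M$ satisfies $f\le r(E)$ if $E$ is good at 0, and $f\le 2r(E)+1$ otherwise.

The last two conditions range over all $d>f$ and $1\le e\le d/2$.

- **(C5)** Let $L$ be a link of length $d$ over $K$, and let $E\subseteq K$ be good at $e$. If $E\cap L$ is good at $d-e$, then it is good at $e$.
- **(C6)** Let $Z$ be $d$-open, and let $E\subseteq Z$ be good at $e$. If $E\cap Z'$ is bad at $e$ for every $d$-open $Z'\subsetneq Z$, then $Z$ is sealed.

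The $d$-open sets are closed under intersection. Under (C1), the core of a link of length $d>f$ is $d$-open. Under (C2),

$$Z\text{ is }d\text{-open}\ \Longrightarrow\ r(Z)=d-1\ge1\ \text{ and }\ \rho(Z)=d.\tag{2}$$

Indeed, $r(Z)=0$ would give $Z\supseteq M$ and $\rho(Z)\le f<d$. Hence $1\le r(Z)<d\le\rho(Z)\le r(Z)+1$.

Finally, let $\Sigma^q$ describe $\Sigma$ on one residue class modulo $q$. It contains each FD of $\Sigma_0$ with interval $(0,0)$, and each FD with upper bound $q$ with interval $(1,1)$. If $\emptyset$ is good at 0 and at $q$, then $\Sigma^q$ has no empty premise.

**Theorem 3:** *Suppose that all lower bounds are 0 or 1 and some premise is empty. Then $\mathrm{Repair}(\Sigma)$ is in PTIME if the following conditions hold, and is NP-hard otherwise.*

1. *$\Sigma_0$ passes the static test.*
2. *(C1)–(C6) hold.*
3. *$\Sigma-A$ is on the PTIME side for every $A\in U$.*
4. *If $\emptyset$ is good at 0 and at $q$, then $\Sigma^q$ is on the PTIME side.*

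This is a terminating test. Item 3 recurses on fewer attributes, and sets without an empty premise are decided by Theorem 2 after removing common attributes. The empty rule set is on the PTIME side. When all lower bounds are 0, only (C1) and (C4) need checking in item 2, since a set good at 0 is then good at every gap.

### B. Hardness

**Lemma 5:** *If one of (C1)–(C6) fails, then $\mathrm{Repair}(\Sigma)$ is NP-hard.*

**Proof:** We consider the first condition that fails, so all earlier ones hold. The first three cases share a construction.

*The grid.* Let $L_1,L_2$ be links over $K$ of lengths $d_1,d_2$. Suppose that $r(L_i)<\min(2d_i,\,d_1+d_2)$ for $i=1,2$, and that $K\cap L_1\cap L_2$ is bad at $|d_1-d_2|$.

For a wire $\omega$ and a point $(a,b)\in\mathbb N^2$, define a fact at time $ad_1+bd_2$. Its value on an attribute $A$ records $\omega$ if $A\notin K$, records $a$ if $A\notin L_1$, and records $b$ if $A\notin L_2$. It records nothing else. The agree set of two facts is then the intersection of those sets among $K,L_1,L_2$ whose index differs.

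As positions, alternate the points $(j,j)$ with the switches $\{(j+1,j),(j,j+1)\}$. Except for opposite twins, any two of these points are comparable coordinatewise. If comparable points differ in coordinate $i$, their gap is at least $d_i$. Hence different wires conflict exactly at opposite twins.

Within a wire, consecutive positions conflict. Any other comparable pair has agree set $L_i$ and gap at least $2d_i$, or agree set $L_1\cap L_2$ and gap at least $d_1+d_2$. Such a pair does not conflict. For $c=0,1$, take the controls $g_j^c$ to be the twins $c$ of an extra wire reserved for $c$. Lemma 3 applies.

*(C1) fails.* Take the offending link $L$ twice, with $d_1=d_2=r(L)$.

*(C2) fails.* Choose $L\supseteq Z$ with $r(L)\ge r(Z)+2\ge3$. Take $K=Z$ and $L_1=L_2=L$, with $d_1=r(L)$ and $d_2=r(L)-1$.

*(C3) fails.* There are links $L_1,L_2$ over $K$ of lengths $d>d'$, with $d>f$. Let $Z_1,Z_2$ be their cores. By (2), $r(L_1)=d$.

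We also have $r(L_2)<d$. If $r(Z_2)=0$, then $r(L_2)\le f$. Otherwise (C2) gives $r(L_2)\le r(Z_2)+1\le d'$.

The set $Z_1\cap Z_2$ is $d$-open, so it is bad at all gaps $1,\dots,d-1$. Use the grid with $d_i=r(L_i)$.

*(C4) fails.* Choose $L\supseteq M$ with $r(L)=f$, and put $a=r(E)$. We apply Lemma 4. If $E$ is good at 0, then $1\le a<f$, and we use the sequence $-f,0,f$. Otherwise $f\ge2a+2$, and we use the sequence $-a-1,\ f-a-1$.

*(C5) fails.* The set $E\cap L$ is bad at $e$ and good at $d-e$. Thus $1\le r(E\cap L)\le d-2$, and (C2) forces it to be bad at 0. By (2), $r(L)=d$.

Place positions at the multiples of $d$, with switches more than $q$ apart. Give each ordinary position its own label, and each switch two labels, one per twin. The value of a wire fact on $A$ records its wire if $A\notin K$, and its label if $A\notin L$. Facts of one wire have agree set $L$. Facts of different wires have agree set $K$ or $K\cap L$. This gives the required conflicts among wires.

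Place $g_j^c$ exactly $e$ time units after switch $j$. It copies twin $c$ on $E$ and is fresh elsewhere. This is well defined because $E\subseteq K$. Its agree set with the twins $c$ of switch $j$ is $E$, and with every other fact it is $E\cap L$.

So $g_j^c$ conflicts with the opposite twins, at gap $e$, and with $g_j^{1-c}$, at gap 0. All remaining facts are at gap at least $d-e$ and do not conflict with it. Lemma 3 applies.

*(C6) fails.* There is a set $Y$, bad at 0 or at $d$, such that $Z'=Y\cap Z$ is a $d$-open proper subset of $Z$. For this $Z'$, choose $Y$ bad at $d$ if possible. Choose also $L\supseteq Z$ bad at $d$. Fix $Z$-tuples $\beta_0,\beta_1,\beta_2$ that pairwise agree exactly on $Z'$.

We build an odd-path subdivision of $H$. Take widely spaced multiples $T_j$ of $d$. Vertex $j$ becomes a fact $g_j$ at time $T_j+e$ that copies $\beta_0$ on $E$ and is fresh elsewhere. Path facts lie at multiples of $d$, carry some $\beta_c$ on $Z$, and have values private to their path outside $Z$.

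Different paths never conflict, since their agree sets are $Z$ or $Z'$. Within a path, conflicts have gap 0 or $d$, since $\rho(Z')=d$. A $\beta_0$-fact conflicts with no $g_j$. A $\beta_1$-fact at time $T_j$ conflicts with $g_j$, because $E\cap Z'$ is bad at $e$.

An *$L$-step* advances time by $d$, keeps $\beta_c$, and has agree set $L$. A *$Y$-step* changes $\beta_c$ and has agree set $Y$. Values outside $Z$ that a step does not copy are fresh. Consider an edge $jj'$ with $j<j'$.

- Suppose that $Y$ is bad at $d$. Then $Y$ is a link over $Z$, so (C5) shows that $E\cap Y=E\cap Z'$ is also bad at $d-e$. The path can therefore start with a $\beta_1$-fact at either $T_j$ or $T_j+d$. Let $Y$-steps advance time by $d$. Take a $Y$-step to $\beta_0$, then $L$-steps, and end with a $Y$-step to $\beta_1$ at $T_{j'}$. The two starting times give both parities.
- Otherwise $Y$ is bad at 0, and facts with different $\beta_c$ never conflict at gap $d$. Let $Y$-steps keep the time. Start with $\beta_1$ at $T_j$, take a $Y$-step to $\beta_0$, take $L$-steps to $T_{j'}$, and end with a $Y$-step to $\beta_1$. Far from all vertex facts, we may replace two $L$-steps by the steps $Y,L,Y,L,Y$, passing through $\beta_1$ and $\beta_2$ and back to $\beta_0$. This adds three edges and no chord, so both parities are available.

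In both cases Lemma 2 applies. □

### C. The Repair Algorithm

**Lemma 6:** *Suppose that (C1)–(C6) hold. Every consistent set $I$ is covered by pairwise separated regions, boundedly many of whose spans meet any $q+1$ consecutive times. The regions come from a family that can be listed in polynomial time without knowing $I$. Each region*

- *lies at a single time, or*
- *is constant on some attribute, or*
- *lies in one residue class modulo $q$, a case needed only if $\emptyset$ is good at 0 and at $q$.*

**Proof:** We use the notation of Section III-A. Call distinct times $t,s\in S$ *joined* if some $x\in R_t$ conflicts with some $y\in R_s$. Put $L=\mathrm{ag}(x,y)$ and $d=|t-s|$. The set $L\cap K_t=\mathrm{ag}(\pi_t,y)$ is good at $d$ by the definition of $R_s$. So $L$ is a link of length $d$ over $K_t$, and likewise over $K_s$. Call the join *short* if $d\le f$, and *long* otherwise.

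**Step 1: Grouping the times.** Consider a short join. The set $L\cap K_t\cap M$ is good at 0 by (C1), and it is good at $f$. By (C4) it equals $M$. The same holds at $s$, so $\pi_t$ and $\pi_s$ have the same $M$-value $\mu$.

Let $g\in I$ lie strictly between $t$ and $s$. By (1), the set $E=\mathrm{ag}(g,\mu)$ is good at the gap from $g$ to the nearer of the two times. Hence $2r(E)+2\le f$, and (C4) gives $E=M$.

If $f\ge1$, define a *segment* as a maximal set of consecutive elements of $S$ at which all facts of $I$ have one common $M$-value. We have shown that every short join lies in a segment. If $f=0$, there are no short joins and we define no segments.

No time $t$ of a segment has a long join. Indeed, $M\subseteq K_t$, so its link would also be a link over $M$. But $M$ has a link of length $f$, contrary to (C3).

By (C3), the long joins connect the times they touch into disjoint arithmetic *progressions*, each with a single step $d>f$. Partition $S$ into segments, progressions and the remaining single times. No join connects different groups. So the sets $R(P)=\bigcup_{t\in P}R_t$, for the groups $P$, are pairwise separated and cover $I$.

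A single time $t$ gives the region $R_t$. A larger group may have exponentially many possible sets $R(P)$, so we replace it by regions with short descriptions.

**Step 2: Segments.** For a segment $P$, enlarge $R(P)$ by all input facts that have its $M$-value and lie in its span, more than $q$ from both ends. No other group has a time in this span, so separation is preserved. The resulting region is constant on $M$. It is specified by its $M$-value, its two ends, and the sets $R_t$ near those ends.

**Step 3: Splitting a progression.** Let $P$ be a progression of step $d$, and let $Z_d$ be the least $d$-open set. The cores at both ends of every join contain $Z_d$. Hence all $\pi_t$ with $t\in P$ have the same $Z_d$-value. Let $N$ be the set of input facts that have this value and a time in $P$. By (2), conflicts within $N$ have gap 0 or $d$.

Fix a sealed $d$-open set $Z$. At least one exists, since $Z_d$ is sealed. Call $t\in P$ *pinned* if $Z\subseteq K_t$. We define two kinds of *parts*.

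- For a pinned time $t$, let $\beta$ be the $Z$-value of $\pi_t$. Let $J$ be the maximal set of consecutive times of $P$ that contains $t$ and at each of which $I$ has a fact with $Z$-value $\beta$. Call $(\beta,J)$ a *run*. Its part consists of the facts of $N$ with value $\beta$ and time in $J$.
- A *stretch* is a maximal set of consecutive unpinned times of $P$. There are at most two runs through the pinned times next to it. Its part consists of the facts of $N$ at its times that neither belong to nor conflict with the parts of these runs.

*Claim.* Let $u\in I\cap N$ lie outside the part of a run $(\beta,J)$. Then no fact of $N$ with the same time and $Z$-value as $u$ conflicts with that part.

Suppose that there is such a conflict, with agree set $Y$. The time of $u$ is in $J$ or next to $J$ in $P$. In either case the $Z$-value of $u$ differs from $\beta$, by the maximality of $J$ in the second case. So $Z'=Y\cap Z=\mathrm{ag}(u,\beta)$ is a proper subset of $Z$.

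If the time of $u$ is in $J$, it is unpinned, so $|J|\ge2$. Then $I$ has $\beta$-facts at gaps 0 and $d$ from $u$, and $Z'$ is good at both gaps. If the time of $u$ is outside $J$, then $I$ has a $\beta$-fact at gap $d$ from $u$, so $Z'$ is good at $d$. In this case $Y$ is a link over $Z$, and $Z'$ is good at 0 by (C1).

Thus $Z'$ is $d$-open. Since $Z$ is sealed, $Y$ is good at 0 and at $d$. This contradiction proves the claim.

By the claim, the parts of distinct runs are separated, and the parts together cover $I\cap N$. Exactly one run passes through each pinned time. Hence a stretch is at distance at least $2d$ from every other stretch, and from every run other than its neighboring runs. So all parts are pairwise separated. Each time belongs to at most two runs and one stretch.

Now *trim* every part: at the times $t$ within $2q$ of either end of its run or stretch, keep only facts of $R_t$. This removes no fact of $I$.

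Do this for every sealed $d$-open set $Z$. The regions of $P$ are the nonempty intersections obtained by choosing one trimmed part for each $Z$. They are pairwise separated and cover $I\cap N$. Boundedly many of their spans meet any $q+1$ consecutive times, and each is specified by boundedly many times and partial tuples.

If $Z_d\neq\emptyset$, each region is constant on an attribute. Otherwise $\emptyset$ is $d$-open, and (2) gives $d=\rho(\emptyset)=q$. This is the third case of the lemma.

**Step 4: Separation from other groups.** Other groups may interleave with $P$. Let $g$ be any fact at a time $\tau\notin P$ that has no conflict with $R(P)$. We show that $g$ has no conflict with the regions of $P$.

Suppose that $g$ conflicts with a fact $v$ of such a region, at time $t$. Then $v\notin R_t$. By trimming, every run or stretch whose part contains $v$ extends more than $2q$ on both sides of $t$.

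Since $|\tau-t|\le q$, the time $\tau$ lies strictly between two consecutive times of $P$. Let $t_1$ be the nearer one, at gap $e\le d/2$, and let $t_2$ be the other. Every run or stretch whose part contains $v$ includes $t_1$.

Choose conflicting facts $x\in R_{t_1}$ and $y\in R_{t_2}$. Put $L=\mathrm{ag}(x,y)$ and $E=\mathrm{ag}(g,\pi_{t_1})$. By (1), $E$ is good at $e$. The set $E\cap L=E\cap\mathrm{ag}(g,y)$ is good at $d-e$. By (C5), it is good at $e$.

The core $L\cap K_{t_1}$ is $d$-open. So we can choose a minimal $d$-open set $Z\subseteq L\cap K_{t_1}$ for which $E\cap Z$ is good at $e$. By (C6), applied to $E\cap Z$, the set $Z$ is sealed.

The time $t_1$ is pinned for this $Z$. Therefore the part containing $v$ is that of the run through $t_1$, and $v$ agrees with $\pi_{t_1}$ on $Z$. It follows that $\mathrm{ag}(g,v)\cap Z=E\cap Z$, which is good at $|\tau-t|\ge e$.

Thus $\mathrm{ag}(g,v)$ is a link over $Z$ of length $|\tau-t|\ne d$. But $L$ is a link over $Z$ of length $d$. This contradicts (C3).

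We can therefore replace the sets $R(P)$ by their regions, one progression at a time, and preserve separation throughout. Each progression whose span meets $q+1$ consecutive times contains one of those times, and the spans of segments are disjoint. So the overlap is bounded. Finally, we list the candidate regions by trying all values of their boundedly many parameters. □

**Proof of Theorem 3:** We use induction on $|U|$. If item 1, 3 or 4 fails, the problem is already hard on instances with a single time, a constant attribute, or a single residue class modulo $q$, respectively. If item 2 fails, apply Lemma 5.

Suppose that all four items hold. List the candidate regions of Lemma 6, and retain those of the three stated kinds. Solve them by the algorithms for $\Sigma_0$, $\Sigma-A$ and $\Sigma^q$, respectively. Then apply Lemma 1. The recursion has depth bounded in terms of $|U|$ and makes polynomially many calls at each level. □

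## VI. Common Premises, Common Intervals and Approximation

**Theorem 4:**

*(1) If all premises are empty, then $\mathrm{Repair}(\Sigma)$ is in PTIME for arbitrary intervals.*

*(2) Suppose that some premise is empty and all rules have the interval $(p,q)$, with $p\ge2$. Let $M$ be the least set good at $p$. Then $\mathrm{Repair}(\Sigma)$ is in PTIME if $p=q$ or every superset of $M$ is good at $p$. Otherwise it is NP-hard.*

**Proof:** In (1), and in (2) when all supersets of $M$ are good, the good sets at each gap are closed under supersets. For $x\in R_t$ and $y\in R_s$, the set $\mathrm{ag}(x,y)$ contains $\mathrm{ag}(\pi_t,y)$, which is good at $|t-s|$. So the sets $R_t$ are consistent and pairwise separated, and Lemma 1 applies.

If $p=q$, the parity of $\lfloor t/p\rfloor$ is a proper 2-coloring of the conflict graph, and a minimum cut suffices.

Otherwise choose $L\supseteq M$ bad at $p$. Apply Lemma 4 with $E=\emptyset$, $a=f=q$, and the sequence $-q-1,\ -1,\ p-1,\ p+q-1$. □

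**Proof of Theorem 1:** The empty rule set is trivial. Otherwise remove the attributes common to all premises. If no premise is now empty, apply Theorem 2. If all are empty, apply Theorem 4(1). This settles (b). For rooted sets, Theorem 3 settles (a), and Theorem 4(2) settles what remains of (c). Each criterion is a finite test on $\Sigma$. □

**Theorem 5:** *If the premises of $\Sigma$ form a chain under inclusion, then $\mathrm{Repair}(\Sigma)$ has a PTAS, for arbitrary intervals.*

**Proof:** We first solve instances of bounded span exactly, by induction on $|U|+|\Sigma|$. If the least premise is nonempty, partition the instance by one of its attributes.

Otherwise, try all choices of a set $S$ of times and partial tuples $\pi_t$, for $t\in S$, with the following property. For each rule $\emptyset\to Y$ and all $s,t\in S$ whose gap lies in its interval, including $s=t$, we have $Y\subseteq\mathrm{ag}(\pi_s,\pi_t)$. There are polynomially many choices, and every consistent set gives one. Keep only the facts that extend the chosen tuples. They satisfy all rules with empty premise, so we drop those rules and recurse.

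For general instances, we use Baker's shifting technique [7]. Fix $\ell$. For each offset $0\le i<\ell$, solve every window $[\,i+j\ell,\ i+(j+1)\ell+q\,)$ exactly, and delete the union of the deletion sets. Every conflict lies in a window, so this is a repair.

Over all offsets, each time lies in $\ell+q$ windows. The best offset therefore costs at most $1+q/\ell$ times the optimum. □

## VII. Case Study

**Drug and dose windows.** In Example 1, remove the common attribute *patient*. This leaves $\emptyset\to A$ with interval $(0,a)$ and $AB\to C$ with interval $(0,b)$. Here $M=\{A\}$, $f=b$ and $r(\emptyset)=a$.

The only possible link is $AB$, with core $\{A\}$, so (C1) holds. Condition (C4) is exactly $b\le 2a+1$. The static part is a chain, and item 4 of Theorem 3 is vacuous.

It remains to check item 3. Removing $A$ or $C$ leaves a single rule, which is tractable by Theorem 4(1). After removing $B$, the only set good at 0 is $AC$. Then there are no links and $f=0$, and any further removal leaves a single rule. So this set is tractable too. Theorems 3 and 5 now give the claims of Example 1.

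**Medication rules.** TGFD 3 of [1] states that age, gender, disease and drug determine the dose, with interval $(1,7)$. TGFD 4 states that these attributes and the dose determine the duration, with interval $(1,31)$. Impose both on the pattern of TGFD 4, which extends that of TGFD 3.

Removing the common attributes leaves $\emptyset\to\text{dose}$ and $\text{dose}\to\text{duration}$. The empty set is good at 0, with $r(\emptyset)=7$ and $\rho(\emptyset)=31$. So (C2) fails, and optimal repair is NP-hard. It has a PTAS by Theorem 5.

With intervals $(0,7)$ and $(0,31)$, the rules have the form obtained above by removing $B$. Optimal repair is then in PTIME.

## VIII. Related Work

**Optimal Repairs.** The closest result is the static dichotomy of Livshits, Kimelfeld and Roy [2]. It is the case of Theorem 1 in which all intervals are $(0,0)$. We use it as a subroutine, and the removal of common attributes is their simplification. With unit weights, the normalized repair cost is the $g_3$ error of Kivinen and Mannila [8]. Kimelfeld and Livshits [9] classify optimal update repairs for unary static FDs.

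**Temporal Dependencies.** Combi et al. [10] study approximate temporal FDs over granules and sliding windows. Combi and Sala [11] analyze the deletion problem for a given interval-based dependency, according to its Allen relation. These works measure individual dependencies. Our classification concerns the interaction of several rules with different time bounds.

**Graph Dependencies.** TGFDs [1] add time intervals to functional dependencies for graphs [12]. We use the definitions and example rules of [1], but none of its theorems.

**Algorithmic Techniques.** Subdivision [4], shifting [7], and the contraction of vertex sets with identical outside neighborhoods are standard. Covering an unknown solution by sets from a polynomial family is in the spirit of the container method of Abrishami et al. [13].

## IX. Conclusion

We classified optimal match-deletion repairs for typed TGFDs over a common pattern in three cases: lower bounds at most 1, non-rooted premises, and a common interval. Time bounds can make a tractable FD set hard and a hard set tractable. They also produce NP-hard problems that have approximation schemes.

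Rooted sets with different intervals and a lower bound of at least 2 remain unclassified. For rooted sets, the exact boundary between a PTAS and APX-hardness also remains open. Constant literals, untyped literals and repairs that edit the graph are outside our results.
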